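# A Rearrangement Proof of the Witness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The witness theorem of Kaelbling, Littman, and Cassandra concerns one step of value iteration in a finite partially observable Markov decision process (POMDP). It says that a non-empty set of useful policy trees with a given root action is incomplete exactly when one of its members, after one subtree is replaced by a useful subtree, beats the whole set at some belief state. We derive both directions from a single identity, which holds because its two sides contain the same subtrees in a different order. The proof needs no case distinction, no argument by contradiction, and no search for an improving observation. We illustrate the identity on the tiger problem and relate it to earlier work in planning and optimization.

---

Suppose that a robot is about to take a step and then read a sensor with $n$ possible outputs. We have two plans for it, one old and one new, and each says how to go on after every reading. To try out the new plan, we send $n$ identical robots into $n$ identical buildings. We could give one robot the whole new plan and leave the others with the old one. Or we could give each robot the new instructions for just one reading, a different reading for each robot, and leave the rest of its old plan alone.

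The two fleets earn the same expected total reward. In each of them, for every reading, one robot carries the new instructions and $n-1$ carry the old. So a new plan cannot be an improvement unless a single one of its branches already gives an improvement.

## 1 Introduction

The witness algorithm [3,4,6] represents a POMDP value function by a set of conditional plans, which it collects one at a time. The number of available plans is exponential in the number of observations, so the algorithm needs a way to know that it is finished without examining them all. The witness theorem [3, Theorem 1] supplies one: only plans that differ in one branch from a collected plan need to be tested.

This note proves that theorem, for every finite POMDP and every finite horizon, by comparing the two fleets. The comparison gives an identity that is valid for all pairs of plans with the same first action and for all belief states. Taking maxima in it gives the theorem.

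The theorem is not ours, and the identity is familiar in the study of separable functions. What we contribute is the use of the one to prove the other. Section 2 gives the definitions, Section 3 explains the argument, Section 4 works two examples, and Section 5 compares it with earlier proofs. The complete proof is in the appendix and relies on no cited result.

## 2 Value Functions for POMDPs

The definitions in this section follow those of [3].

### 2.1 Basic Framework

A POMDP has finite non-empty sets $S$, $A$, and $\Omega$ of states, actions, and observations. We write $n=|\Omega|$. Action $a$, taken in state $s$, earns expected reward $R(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. The agent then observes $o$ with probability $O(s',a,o)$. Rewards are discounted by a factor $0<\gamma\le 1$. A *belief state* is a probability distribution $b$ on $S$.

### 2.2 Policy Trees

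The only 0-step *policy tree* is the empty tree, whose value is zero. For $t\ge1$, a $t$-step policy tree $p$ consists of a root action $a$ and a $(t-1)$-step subtree $o(p)$ for each observation $o$. Its value in state $s$ is

$$V_p(s)=R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')\sum_{o\in\Omega}O(s',a,o)\,V_{o(p)}(s').$$

For a belief state, or any other non-negative vector $x$, we put $V_p(x)=\sum_s x(s)V_p(s)$.

From now on, $t$ and the root action $a$ are fixed. With the abbreviations

$$\rho(b)=\sum_{s}b(s)R(s,a),\qquad b_o(s')=\gamma\,O(s',a,o)\sum_{s}b(s)T(s,a,s'),$$

the definition of value reads

$$V_p(b)=\rho(b)+\sum_{o\in\Omega}V_{o(p)}(b_o).\tag{1}$$

Neither $\rho(b)$ nor $b_o$ depends on $p$. We do not normalize $b_o$, so observations of probability zero need no special treatment.

### 2.3 Useful Trees

The *upper surface* of a non-empty finite set $X$ of trees is the function $b\mapsto\max_{p\in X}V_p(b)$ on belief states. The *useful* trees of $X$ are the members of a minimal subset with the same upper surface. When sets of trees are compared, trees with equal value functions count as the same tree.¹

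Let $\mathcal V_{t-1}$ be the set of useful $(t-1)$-step trees. Let $\mathcal Q^a_t$ be the set of useful trees among the $t$-step trees with root $a$, and let $Q$ be its upper surface. Thus $Q(b)$ is the best $t$-step value obtainable from $b$ when the first action is $a$.

> ¹ With this convention the minimal subset is unique, although the proof uses only minimality. Every tree that is strictly best somewhere must be kept. These trees suffice by continuity, since the belief states at which no two distinct value functions tie are dense.

## 3 The Witness Theorem

The algorithm holds a non-empty set $U_a\subseteq\mathcal Q^a_t$, with upper surface $\hat Q$, and must decide whether any useful tree is missing.

### 3.1 Neighbors and Witnesses

Write $p[o\leftarrow p']$ for the tree obtained from $p$ by putting $p'$ in place of the subtree $o(p)$. A *neighbor* of $U_a$ is a tree of this form with $p\in U_a$, $o\in\Omega$, and $p'\in\mathcal V_{t-1}$. We allow $p'=o(p)$. Let $N$ be the upper surface of the neighbors.

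The witness theorem says that $U_a\ne\mathcal Q^a_t$ if and only if $N(b)>\hat Q(b)$ for some belief state $b$. Such a $b$ is a *witness* that the set is incomplete.

### 3.2 Rearranging Subtrees

Take two trees $p$ and $q$ with root $a$. Make a table with one column for each observation. Write the subtrees of $q$ in the first row and those of $p$ in each of $n-1$ further rows. Then permute each column so that the subtree of $q$ lies on the diagonal, as in Figure 1.

$$
\begin{array}{|ccc|}\hline
\mathbf{q_1}&\mathbf{q_2}&\mathbf{q_3}\\
p_1&p_2&p_3\\
p_1&p_2&p_3\\\hline
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{|ccc|}\hline
\mathbf{q_1}&p_2&p_3\\
p_1&\mathbf{q_2}&p_3\\
p_1&p_2&\mathbf{q_3}\\\hline
\end{array}
$$

*Fig. 1. The two fleets for $n=3$. Each row is a tree; $p_i$ and $q_i$ are the subtrees for the $i$th observation.*

By Equation 1, the contribution of an entry does not depend on its row. The two tables therefore have the same total value. On the left, that total is $V_q+(n-1)V_p$. If $p\in U_a$ and the subtrees of $q$ are useful, then every row on the right is a neighbor, so the total is at most $nN$. Maximizing over $p$ and $q$ leads to

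$$Q+(n-1)\hat Q\;\le\;nN\;\le\;nQ.\tag{2}$$

These two inequalities are the two directions of the theorem. The formal statement and proof appear in the appendix.

## 4 Understanding the Identity

The following examples are not needed for the proof.

### 4.1 The Tiger Problem

In the tiger problem of [3], a tiger waits behind one of two doors. Opening its door earns $-100$, and opening the other earns $10$. Listening earns $-1$ and reports the tiger's side correctly with probability $0.85$.

Take $t=2$, $\gamma=1$, and $a=\text{listen}$. Write $(x,y)$ for the tree that does $x$ after hearing the tiger on the left and $y$ after hearing it on the right. The action "right" opens the right-hand door.

| Tree | Value, tiger on left | Value, tiger on right |
|---|---:|---:|
| $q=$ (right, right) | 9 | −101 |
| $p=$ (listen, listen) | −2 | −2 |
| (right, listen) | 7.35 | −16.85 |
| (listen, right) | −0.35 | −86.15 |

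The first two rows add up to $(7,-103)$, and so do the last two. When the tiger is known to be on the left, $q$ gains $11$ over $p$, and the two neighbors divide that gain into $9.35$ and $1.65$.

### 4.2 The Size of the Error

Subtracting $n\hat Q$ in the first inequality of (2) gives

$$Q-\hat Q\le n\,(N-\hat Q).$$

So if no neighbor beats $U_a$ by more than $\delta$ anywhere, then $\hat Q$ is within $n\delta$ of $Q$ everywhere.

The factor $n$ cannot be lowered in general. Take two states that never change, and $n$ observations that are always equally likely. Let actions $a$ and $c$ have reward vectors $(1,0)$ and $(0,1)$, and let $t=2$. A tree with root $a$ that chooses $c$ after exactly $k$ of the observations has value vector

$$(1,0)+\gamma\,(1-k/n,\;k/n).$$

The tree with $k=0$ is useful, being strictly best in the first state. Let it be the only member of $U_a$. In the second state, $Q-\hat Q=\gamma$ and $N-\hat Q=\gamma/n$.

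## 5 Related Work

We look first at other proofs of the theorem, then at the sources of our ingredients.

### 5.1 Earlier Proofs

The closest work is the proof of Kaelbling, Littman, and Cassandra [3]. It treats the two directions separately. For the harder one, it selects a missing useful tree, a belief state where that tree wins, and the best member of $U_a$ at that belief state. It then distinguishes whether the two trees differ in one subtree or in several. In the second case, it finds an improving observation by contradiction, using one expansion of the value recursion, and verifies the improvement with another.

The witness algorithm is also analyzed in two technical reports [4,6] and in the theses of Littman [5] and Cassandra [1]. Our account of the arguments in these four works is from memory. They rest on the same step, whose shortest form is this: if one tree beats another at $b$, then some summand of Equation 1 is larger, and that subtree can be swapped in. We also recall an error bound proportional to $|\Omega|\delta$ from Littman's work, and we claim no priority for the bound in Section 4.2.

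Our proof shares with these the additive form of the value and the idea of moving a subtree from one tree to another. It differs in making all $n$ moves together, which turns a conditional comparison into an unconditional identity. Neither tree has to be better than the other, and no observation has to be singled out. The selections, the case distinction, the contradiction, and the verification are replaced by Figure 1. The converse and the sharp error bound are read from the same line. The earlier proofs are already elementary, so the saving is in steps of reasoning rather than in prerequisites.

### 5.2 Separable Functions

Equation 1 goes back to Smallwood and Sondik [9]. Incremental pruning [2] exploits the same decomposition to compute $\mathcal Q^a_t$ one observation at a time, without using the witness test.

Divided by $n$, our identity says that updating one uniformly random coordinate of a separable function yields, in expectation, $1/n$ of the change from updating them all. This is a standard device in the analysis of randomized coordinate descent; see, for example, Richtárik and Takáč [8]. Cancelling $(n-1)\hat Q$ at the end of the proof is the counterpart, for upper surfaces, of Rådström's cancellation law for convex sets [7]. Here it is only subtraction of real numbers.

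## 6 Conclusions

The total value of a collection of policy trees with a common root depends only on which subtrees appear under each observation, and how often. It does not depend on how those subtrees are grouped into trees. One regrouping is enough to prove the witness theorem, and it also shows that the best neighbor recovers at least $1/|\Omega|$ of the missing value at every belief state.

## A Appendix

**Theorem 1** (Kaelbling, Littman, and Cassandra). *In a finite POMDP, fix $t\ge1$ and an action $a$, and let $U_a$ be a non-empty subset of $\mathcal Q^a_t$. Then $U_a\ne\mathcal Q^a_t$ if and only if there are $p\in U_a$, $o\in\Omega$, $p'\in\mathcal V_{t-1}$, and a belief state $b$ with*

$$V_{p[o\leftarrow p']}(b)>V_{\tilde p}(b)\quad\text{for all }\tilde p\in U_a.\tag{A.1}$$

Recall that $Q$, $\hat Q$, and $N$ are the upper surfaces of all $t$-step trees with root $a$, of $U_a$, and of the neighbors of $U_a$, and that $n=|\Omega|$.

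**PROOF.** Let $C$ be the set of trees with root $a$ and all subtrees in $\mathcal V_{t-1}$. Each $b_o$ is a non-negative multiple of a belief state, so each summand in Equation 1 is maximized by a member of $\mathcal V_{t-1}$. Hence $C$ has upper surface $Q$.

For all $p\in U_a$ and $q\in C$,

$$V_q+(n-1)V_p\;=\;\sum_{o\in\Omega}V_{p[o\leftarrow o(q)]}\;\le\;nN\;\le\;nQ.$$

The equality follows from Equation 1: each side counts $\rho$ exactly $n$ times and, under each observation $o$, counts $o(q)$ once and $o(p)$ exactly $n-1$ times. The inequalities hold because each $p[o\leftarrow o(q)]$ is a neighbor, and each neighbor has root $a$.

Maximizing over $q$ and $p$ at each belief state gives $Q+(n-1)\hat Q\le nN\le nQ$. Therefore, for every $b$,

$$Q(b)>\hat Q(b)\iff N(b)>\hat Q(b).$$

By the minimality of $\mathcal Q^a_t$, the left side holds for some $b$ exactly when $U_a\ne\mathcal Q^a_t$. The right side says that some neighbor satisfies (A.1) at $b$. ∎
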